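# The Round Complexity of Distributed Least-Squares Solvers with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds a network needs to solve a least-squares problem when each coefficient of each local cost is differentially private under changes of size $\mu$. Messages and local computation are unrestricted. Let $m$ be the dimension, $\kappa$ the condition number and $D$ the network diameter. When $m\mu^2$ is small, the agents can perturb their data once and finish in $D$ rounds. When $m$, $m\mu^2$ and $1/\delta$ exceed a polynomial in $\kappa e^{\epsilon}/\alpha$, we prove that every $(\epsilon,\delta)$-private solver with relative error $\alpha$ needs $\Omega(D\sqrt\kappa\log(1/\alpha))$ rounds. A private accelerated solver attains this order for small $\mu$. We also find the exact high-dimensional minimax error for every fixed number of rounds, with or without convexity of the local costs. It follows that, above the threshold, a solver that perturbs its data only once is no better in the worst case than a single gradient step, however long it iterates.

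## I. Introduction

A distributed least-squares problem can be solved directly or iteratively. In a direct method, the agents share their Hessians and each solves the normal equations, which takes as many rounds as the network diameter. In an iterative method, they exchange gradients, and the number of rounds grows with the condition number. The usual reason for iterating is that Hessians are expensive to transmit.

Differential privacy [2] presents a similar choice. One may add fresh noise at each iteration [3], or perturb the local costs once and then run any solver [4]. Liu, Wang, Guo, Wu and Su [1] develop the second approach for least squares, under an adjacency relation that changes one coefficient by at most $\mu$. Its attraction is that further iterations consume no privacy budget. Their first solver applies gradient tracking to perturbed costs. Their second computes a noisy global Hessian and inverts it. This leaves a basic question: is perturbing once always enough, with a sufficiently good mechanism, or does privacy itself force the agents to return to their data many times?

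Known lower bounds do not answer this question. The $\sqrt\kappa$ round bounds of Arjevani and Shamir [5] and Scaman et al. [6] restrict the algorithm to certain linear spans, and the unrestricted bound in [5] concerns one round with few bits. The bounds in [7]–[9] allow access to the Hessian only through matrix-vector products. The interaction lower bounds for local privacy in [10]–[12] protect the whole input of each user. More recently, interaction has been studied for edge-private subgraph counting [13] and vertically partitioned regression [14]. In the model of [1], an agent holds an entire matrix, may invert it or transmit any private function of it, and has a separate budget $\epsilon$ for each of about $m^2/2$ entries.

We show that privacy does force iteration, and that the transition occurs at $m\approx\mu^{-2}$. The main result is a lower bound of order $D\sqrt\kappa\log(1/\alpha)$ for all private solvers on every connected graph. It holds in polynomial dimension and does not require $\epsilon$ to be small. A second result gives the exact limiting error and covers convex local costs. Matching solvers are given on both sides of the transition.

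The proofs build on several earlier ideas. Private transcripts leave individual inputs unpredictable, as in McGregor et al. [16]. Intermediate vectors are revealed one round at a time, as in pointer chasing [17]. The inverse of a sum of random matrices is expanded using the subordination parameters of free probability [18]. The main new step shows that, given any private transcript, a centered smooth function of a sparse random matrix is close to a matrix that is unpredictable in every direction. The iterative solvers use the observation of Hardt and Roth [15] that entrywise privacy is cheap for products with delocalized vectors.

Section II formulates the problem. Section III states the lower bounds, and Section IV presents the solvers. Section V applies the results to the solvers of [1], and Section VI concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The projection onto the unit ball is $\Pi$. The Chebyshev polynomial of degree $k$ is $\mathcal C_k$. The Laplace law of scale $\sigma$ is $\mathrm{Lap}(\sigma)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

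## II. Problem Statement

Let $\mathrm G$ be a connected undirected graph with $n\ge2$ agents and diameter $D$. Agent $i$ holds
$$f_i(x)=\tfrac12x^\top A_ix+B_i^\top x,\qquad x\in\mathbb R^m,\quad m\ge3,$$
with $A_i$ symmetric. Put $f=\sum_if_i$, $A=\sum_iA_i$ and $B=\sum_iB_i$. Every agent is to estimate $x^*=-A^{-1}B$.

**Assumption 1.** The data satisfy $\|A_i\|\le\kappa$ for all $i$, and
$$I\preceq A\preceq\kappa I,\qquad \|B\|=\sqrt m,\qquad \|x^*\|_\infty\le\log m .$$

Denote this class by $\mathcal P$. As in [1], only the sum of the Hessians must be positive definite. Let $\mathcal P_+$ be the subclass in which every $A_i\succeq0$. The last two conditions fix the scale and exclude solutions concentrated on a few coordinates. Imposing them only strengthens the lower bounds.

A *$T$-round solver* operates synchronously. In each round, each agent sends an arbitrary message to each neighbor. Messages and final outputs $\hat x_i$ are measurable functions of the agent's data, its independent private coins, public coins, and the messages it has already received. The graph and all parameters are public.

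Let $\theta_i$ list the upper-triangular entries of $A_i$ and the entries of $B_i$. Two data sets $\theta=(\theta_1,\dots,\theta_n)$ and $\theta'$ are *$\mu$-adjacent* if they differ in at most one entry, by at most $\mu$. Let $\mathcal M(\theta)$ consist of all messages and public coins.

**Definition 1.** A solver is $(\epsilon,\delta)$-*private* if, for all $\mu$-adjacent $\theta,\theta'$ and all measurable $E$,
$$\mathbb P(\mathcal M(\theta)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\theta')\in E)+\delta .$$

**Definition 2.** A solver has *error $\alpha$* on a class if $\|\hat x_i-x^*\|_{L^2}\le\alpha\|x^*\|$ for every agent and every instance in the class.

Let $\alpha^*(T)$ and $\alpha^*_+(T)$ be the infimal errors of private $T$-round solvers on $\mathcal P$ and $\mathcal P_+$, respectively. Then $\alpha_+^*(T)\le\alpha^*(T)\le1$. Without privacy, both would vanish for $T\ge D$.

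## III. Round Lower Bounds with Differential Privacy

Set
$$k=\lfloor T/D\rfloor,\qquad \nu=\delta+\frac{\kappa^2}{m\mu^2}+m^{-1/4}.\tag{1}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every graph $\mathrm G$, every $\kappa\ge100$ and all $m,\epsilon,\delta,\mu,T$,*
$$\alpha^*(T)\ \ge\ e^{-6k/\sqrt\kappa}-C(\kappa e^\epsilon)^C\nu^c.\tag{2}$$
*In particular, there is an absolute constant $C'$ such that, if $\alpha\le1/2$ and*
$$\min\{m,\ m\mu^2,\ 1/\delta\}\ge(\kappa e^\epsilon/\alpha)^{C'},\tag{3}$$
*then every private solver with error $\alpha$ on $\mathcal P$ uses $\Omega(D\sqrt\kappa\log(1/\alpha))$ rounds.*

For a fixed number of rounds, the limiting error can be determined exactly.

**Theorem 2.** *Fix $\mathrm G$, $\kappa>1$, $\epsilon>0$ and $T\ge D$, and put*
$$\alpha_k=1\Big/\,\mathcal C_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
*Let $m\to\infty$ with $\delta\to0$ and $m\mu^2\to\infty$.*

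i) **(Converse)** $\liminf\alpha^*_+(T)\ge\alpha_k$.

ii) **(Achievability)** *If also $\mu\log m\to0$, then $\alpha^*(T)$ and $\alpha^*_+(T)$ both converge to $\alpha_k$.*

**Remark 1.** The hard instances for Theorem 1 have indefinite local Hessians. Theorem 2 shows that local convexity does not remove the obstruction, but its proof needs a dimension exponential in $k$.

**Remark 2.** Definition 1 is information-theoretic. Agents that trust one another could avoid it by exchanging raw data over secure links. If each agent instead requires the same guarantee against the coalition of all the others, both lower bounds hold even with secure links. This is because the transcript used in the proofs is known to that coalition.

## IV. Round-Optimal Solvers with Differential Privacy

Below the transition, a direct solver of the kind studied in [1] suffices, provided the inversion is stabilized.

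> **Algorithm 1: Direct solver**
>
> 1. Each agent adds independent $\mathrm{Lap}(\mu/\epsilon)$ noise to every entry of $\theta_i$.
> 2. The noisy data are flooded for $D$ rounds and summed, giving $(\hat A,\hat B)$.
> 3. Each agent forms $\tilde A$ by raising all eigenvalues of $\hat A$ below $1$ to $1$, and outputs $-\tilde A^{-1}\hat B$.

Above the transition, we use the similar-triangles method [19] with noisy gradients. Let $\Pi_\square$ be the projection onto $[-\log m,\log m]^m$.

> **Algorithm 2: Accelerated solver**
>
> **Input:** $\alpha\le1/2$, $\ell=\lceil2\sqrt\kappa\rceil+\lceil4\sqrt\kappa\log(2/\alpha)\rceil$, $\sigma=2\ell\mu(\log m)/\epsilon$.
>
> Set $x_0=z_0=0$ and $w_0=0$. For $t=0,\dots,\ell-1$:
>
> 1. Let $a_t>0$ solve $\kappa a_t^2=(w_t+a_t)(1+w_t)$. Set $w_{t+1}=w_t+a_t$ and $y_t=(w_tx_t+a_tz_t)/w_{t+1}$.
> 2. Each agent adds independent $\mathrm{Lap}(\sigma)$ noise to the entries of $A_iy_t+B_i$. These vectors are flooded for $D$ rounds and summed, giving $g_t$.
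> 3. Each agent computes
> $$z_{t+1}=\Pi_\square\frac{(1+w_t)z_t+a_t(y_t-g_t)}{1+w_{t+1}},\qquad x_{t+1}=\frac{w_tx_t+a_tz_{t+1}}{w_{t+1}}.$$
>
> **Output:** $z_\ell$.

**Theorem 3.** *The two solvers have the following properties.*

i) **(Privacy)** *Both are $(\epsilon,0)$-private.*

ii) **(Rounds)** *Algorithm 1 uses $D$ rounds. Algorithm 2 uses $D\ell=O(D\sqrt\kappa\log(1/\alpha))$ rounds.*

iii) **(Accuracy)** *On $\mathcal P$, Algorithm 1 has error $C\sqrt n(\sqrt m+\kappa)\mu/\epsilon$. Algorithm 2 has error $\alpha$ whenever*
$$\mu\le\frac{\epsilon\alpha}{23\,\kappa\ell\sqrt n\log m}.\tag{4}$$

**Remark 3.** Condition (4) depends only logarithmically on $m$. For fixed $\epsilon$, conditions (3) and (4) are therefore compatible once $m$ exceeds a polynomial in $n\kappa/\alpha$. In that range, for $\kappa\ge100$, the round complexity is $\Theta(D\sqrt\kappa\log(1/\alpha))$ on every graph.

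## V. Case Studies

Throughout this section, $\mathrm G$, $\kappa$ and $\epsilon$ are fixed and $m\to\infty$.

*Perturbing once.* Suppose each agent privatizes its data once, and all messages are computed from the privatized copies. Flooding those copies reproduces the outputs in $D$ rounds, whatever the original number of iterations. If $m\mu^2\to\infty$ and $\delta\to0$, Theorem 2 gives a limiting error of at least
$$\alpha_1=\frac{\kappa-1}{\kappa+1}.$$
This is the worst-case error of one gradient step from the origin. The gradient-tracking solver of [1] is specified for $\mu<1/(\sqrt n\,m)$ in our normalization. No choice of noise can make a solver of this type accurate for $\mu\gg m^{-1/2}$.

*The shuffling-based solver.* The output of the second solver of [1] is a function of $\sum_i\theta_i$ plus Gaussian noise with standard deviation proportional to $\mu$. The same output law results if each agent publishes its data with a $1/n$ share of that variance. This release is $(0,O(\mu'/\mu))$-private under $\mu'$-adjacency. If $m\mu^2\to\infty$, take $\mu'=\mu(m\mu^2)^{-1/4}$ in Theorem 2. The bound $\alpha_1$ then applies to every estimator built from this noisy sum, even when the noise is calibrated to a constant $\delta$.

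*An example.* Take the ten-agent cycle used in [1], so that $D=5$. Let $\kappa=100$, $\alpha=0.01$, $\delta=0$ and $\mu=m^{-a}$. Here $\alpha_{26}\approx0.0108$ and $\alpha_{27}\approx0.0089$. For all sufficiently large $m$, five rounds suffice if $a>1/2$, whereas exactly $135$ rounds are needed if $0<a<1/2$.

## VI. Conclusion

Entrywise differential privacy has a dimension threshold at $m\approx\mu^{-2}$. Below it, a single perturbation suffices. Above it, private solvers need as many rounds as accelerated gradient methods, regardless of bandwidth and local computation. The exponents in (3) have not been optimized. Two cases are not settled here: convex local costs in polynomial dimension, and general interactive solvers with constant $\delta$.

## Appendix

### A. Preliminary Lemmas

Label two agents at distance $D$ as *terminals* 1 and 2. Give them independent, finitely supported random data, and give all other agents zero data. Let $Y_j$ contain the coins of agent $j$ and the variables that generate its data.

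We use the following standard fact.

**(★)** Suppose the $Y_j$ are conditionally independent given $\mathcal F$, and $M$ is measurable with respect to $\mathcal F\vee\sigma(Y_i)$. Then they remain conditionally independent given $\mathcal F\vee\sigma(M)$, and the conditional law of each $Y_j$ with $j\ne i$ is unchanged.

Call rounds $(t-1)D+1,\dots,tD$ *phase $t$*, and let $M_t^j$ be the messages sent by terminal $j$ in that phase. Let $\tau_0$ contain the public coins and the coins of the nonterminals. Put $\tau_t=(\tau_{t-1},M_t^1,M_t^2)$ for $t\le k$. For $t>k$, take $M_t^j$ to be empty and $\tau_t=\tau_k$.

A message leaving one terminal in round $r$ cannot affect the other before the end of round $r+D-1$. Hence $M_t^j$ is a function of $(\tau_{t-1},Y_j)$. Since $T-D+1\le kD$, the output of terminal $j$ is a function of $(\tau_k,Y_j)$.

By (★), the coins of the nonterminals are conditionally independent of the data given $\mathcal M$. Thus $\tau_k$ is a randomized post-processing of $\mathcal M$, and it is $(\epsilon,\delta)$-private on the support of the data distribution.

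Fix an integer $K\ge k$ and put
$$H=Km\log(3m),\qquad s=\min\{\mu/\kappa,\ m^{-1/4}\},\qquad L_0=30e^\epsilon .$$
Then
$$\frac1{ms^2}\le\nu,\qquad s^2H\le CKm\nu.\tag{5}$$
Call a $\sigma$-field *admissible* if it equals $\sigma(\tau,S)$, where $\tau$ is a function of $\tau_k$ and $S$ is any random variable with at most $e^H$ values. No privacy is required of $S$.

**Lemma 1.** *Let $X_1,\dots,X_J$ be i.i.d. components of $Y_j$, independent of its other components. Suppose each equals $s$ or $-s$ with probability $q/2$ each, and $0$ otherwise, where $q\le1/2$. Suppose that changing one of them from $0$ to $\pm s$ gives $\mu$-adjacent data.*

*For every admissible $\mathcal G$ there is a decomposition $X_e=Z_e+R_e$, with $Z_e$ determined by $\mathcal G$ and $X_{\le e}$, such that*
$$\mathbb E[Z_e\mid\mathcal G,X_{<e}]=0,\qquad \mathbb E[Z_e^2\mid\mathcal G,X_{<e}]\le L_0qs^2,$$
$$\sum_e\mathbb ER_e^2\le Jqs^2(2\delta+L_0q)+s^2H .$$

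*Proof.* Write $\mathcal G=\sigma(\tau,S)$, and define
$$\pi_e=\mathbb P(X_e\ne0\mid\tau,X_{<e}),\qquad \pi'_e=\mathbb P(X_e\ne0\mid\tau,S,X_{<e}).$$
Let $E_e=\{\pi_e>4\exp(\epsilon)q\}$. Privacy and independence give
$$\mathbb P(E_e,X_e\ne0)\le q\exp(\epsilon)\,\mathbb P(E_e\mid X_e=0)+q\delta\le2q\exp(\epsilon)\,\mathbb P(E_e)+q\delta .$$
The left side equals $\mathbb E[\pi_e1_{E_e}]\ge4q\exp(\epsilon)\mathbb P(E_e)$. It is therefore at most $2q\delta$.

Let $F_e=\{\pi'_e>\exp(2)\pi_e\}$. On $F_e$, the binary relative entropy satisfies
$$d(\pi_e'\|\pi_e)\ge\pi'_e\log(\pi'_e/\pi_e)-\pi'_e\ge\pi'_e.$$
The chain rule for mutual information then gives
$$\sum_e\mathbb P(F_e,X_e\ne0)\le\sum_eI(X_e;S\mid\tau,X_{<e})\le H .$$

Outside $E_e\cup F_e$ we have $\pi'_e\le L_0q$. Define
$$Z_e=1_{(E_e\cup F_e)^c}\big(X_e-\mathbb E[X_e\mid\mathcal G,X_{<e}]\big).$$
The two conditional moment bounds follow. On $E_e\cup F_e$ we have $R_e=X_e$, and elsewhere $R_e^2\le s^2(\pi'_e)^2\le s^2L_0q\pi'_e$. Since $\mathbb E\pi'_e=q$, summing over $e$ proves the last bound. ∎

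A random matrix $U$ determined by $Y_j$ is called *$(L,r)$-hidden* if, for every admissible $\mathcal G$, it can be written as $Z+R$, where $Z$ is determined by $\mathcal G$ and $Y_j$, and
$$\mathbb E[\langle Z,\Gamma\rangle^2\mid\mathcal G]\le\frac Lm\|\Gamma\|_F^2\ \text{ for all fixed }\Gamma,\qquad \mathbb E\|R\|_F^2\le r^2m.\tag{6}$$
Let $j(t)=1$ for even $t$ and $j(t)=2$ for odd $t$. The next lemma says that a solver can follow a product of hidden matrices by only one factor per phase.

**Lemma 2.** *Let $L\ge1$. For $1\le t\le K$, let $U_t$ be an $(L,r)$-hidden matrix of terminal $j(t)$, with compatible dimensions at most $m$. Repetitions are allowed. Let $u_0$ be determined by $Y_1$, with $\|u_0\|\le1$ and $\mathbb Eu_0u_0^\top\preceq(L/m)I$. Put $\Delta=2\sqrt L(r+m^{-1/2})$.*

*There are random vectors $u_1,\dots,u_K$ of norm at most one such that:*

a) $\|u_t-\Pi(U_tu_{t-1})\|_{L^2}\le\Delta$.

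b) $\|\langle y,u_t\rangle\|_{L^2}\le\Delta\|y\|_{L^2}$ *whenever $t\ge0$ and $y$ is determined by $(\tau_t,Y_{j(t+1)})$.*

c) $\|\langle u_{t'},u_t\rangle\|_{L^2}\le\Delta$ *for $t'<t$, when the dimensions agree.*

d) $\|\langle u_{t-1},U'u_{t-1}\rangle\|_{L^2}\le\Delta$ *for every square $(L,r)$-hidden matrix $U'$ of terminal $j(t)$ of the appropriate size.*

*Proof.* Let $[u]$ be a nearest point to $u$ in a fixed $1/m$-net of the unit ball with at most $(3m)^m$ points. Define
$$\mathcal F_t=\sigma(\tau_t,[u_0],\dots,[u_{t-1}]),\qquad \mathcal G_t=\mathcal F_{t-1}\vee\sigma(M_t^{j(t)}).$$
The field $\mathcal G_t$ is admissible. Decompose $U_t=Z_t+R_t$ with respect to it, and set $u_t=\Pi(Z_t[u_{t-1}])$.

We prove by induction that $Y_1$ and $Y_2$ are independent given $\mathcal F_t$, that $u_t$ is determined by $\mathcal F_t$ and $Y_{j(t)}$, and that
$$\mathbb E[u_tu_t^\top\mid\mathcal F_t]\preceq(L/m)I.\tag{7}$$
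These claims hold for $t=0$. Assume them for $t-1$.

By (★), the vector $u_{t-1}$ is independent of $(Z_t,R_t)$ given $\mathcal G_t$, and its conditional second moment still satisfies (7). Hence
$$\mathbb E\|R_tu_{t-1}\|^2\le Lr^2,\qquad \mathbb E\|Z_t(u_{t-1}-[u_{t-1}])\|^2\le L/m^2 .$$
Since $\Pi$ is nonexpansive, a) follows. Decompose $U'=Z'+R'$ with respect to the same field. Then $\mathbb E\langle Z',u_{t-1}u_{t-1}^\top\rangle^2\le L/m$ and $\mathbb E\|R'u_{t-1}\|^2\le Lr^2$, which proves d).

To pass from $\mathcal G_t$ to $\mathcal F_t$, we reveal $M_t^{j(t-1)}$ and $[u_{t-1}]$. Both are determined by $\mathcal F_{t-1}$ and $Y_{j(t-1)}$. By (★), independence persists and the conditional law of $Z_t$ is unchanged. Applying (6) with $\Gamma=y[u_{t-1}]^\top$ for each fixed $y$ proves (7), because $\Pi$ only shrinks its argument. This completes the induction.

By (7) and conditional independence, $\mathbb E\langle y,u_t\rangle^2\le(L/m)\mathbb E\|y\|^2$ whenever $y$ is determined by $\mathcal F_t$ and $Y_{j(t+1)}$. This gives b). Taking $y=[u_{t'}]$ gives c). ∎

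We also use a bound of Latała, van Handel and Youssef [20, Theorem 1.5 and Section 4.3]. Let $X$ be an $m\times m$ symmetric matrix whose upper-triangular entries are independent, centered and bounded by $\beta$. Suppose the variances in each row sum to at most $\varsigma^2$. Then, for every integer $p\ge1$,
$$(\mathbb E\|X\|^{2p})^{1/2p}\le m^{1/p}\,(2\varsigma+C\beta\sqrt p).$$
For a rectangular matrix with independent entries and dimensions at most $m$, the same holds with $2\varsigma$ replaced by $\varsigma_{\rm row}+\varsigma_{\rm col}$. If $\beta\le4m^{-1/8}$ and the variance sums are at most 2, Markov's inequality with $p=\lceil m^{1/8}\rceil$ gives
$$\mathbb P(\|X\|>2\varsigma+Cm^{-1/16})\le \exp(-cm^{1/16}),\tag{8}$$
with the same replacement in the rectangular case.

### B. Proof of Theorem 1

We may assume that $\nu\le c'\kappa^{-4}$ for a small absolute constant $c'$, and that $k\le\sqrt\kappa\log(1/\nu)$. Otherwise the right side of (2) is nonpositive for suitable constants. Set
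$$K=k+\lceil\sqrt\kappa\log(1/\nu)\rceil.$$
Call a quantity *negligible* if its absolute value is at most $C(\kappa e^\epsilon)^C\nu^c$, and write $\approx$ for equality up to such a quantity. Negligibility is preserved by taking square roots and by multiplying by fixed powers of $\kappa K$.

*Step 1: The instance.* Put $N=\lceil\nu^{-1/2}\rceil\le2m^{1/8}$ and $q=1/(Nms^2)\le\nu$. Let
$$W=\sum_{b=1}^NW^{(b)},$$
where the $W^{(b)}$ are independent symmetric matrices whose upper-triangular entries are i.i.d. with the law in Lemma 1. Each entry of $W$ has variance $1/m$ and is bounded by $Ns\le2m^{-1/8}$.

Let $W_1,W_2$ be independent copies of $W$, and let $v$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. With $z=2\sqrt2+12/\kappa$, set
$$A_j=\frac\kappa6\Big(\frac z2I-W_j\Big)\quad(j=1,2),\qquad B_1=-\sqrt m\,v,\qquad B_2=0 .$$
Changing one underlying variable from $0$ to $\pm s$ changes one coefficient by $\kappa s/6\le\mu$, so Lemma 1 applies.

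Let $\mathcal E$ be the event that
$$\|W_1\|,\|W_2\|\le2.05,\qquad \|W_1+W_2\|\le2\sqrt2+6/\kappa,\qquad \|x^*\|_\infty\le\log m .$$
Under the norm conditions, $Q=zI-W_1-W_2$ has spectrum in $[6/\kappa,6]$, so $I\preceq A\preceq\kappa I$. Given such an $A$, each coordinate of $x^*$ is a sum of independent signs whose coefficient vector has norm at most one. By (8) and Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le C/m$. On $\mathcal E$, the instance belongs to $\mathcal P$.

*Step 2: Functions of the local Hessians are hidden.* Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$.

**Lemma 3.** *Let $\varphi$ be a smooth real function supported in $[-3,3]$, whose derivatives of order at most five are bounded by an absolute constant. Then $\varphi(W_j)-(\int\varphi\,d\mathrm{sc})I$ is $(Ce^\epsilon,r)$-hidden with $r^2=C(e^\epsilon+K)\sqrt\nu$.*

*Proof.* Drop the index $j$. Write $\varphi(X)=\int\hat\varphi(\xi)e^{\mathrm i\xi X}d\xi$, where $\int(1+|\xi|^3)|\hat\varphi|\le C$. For symmetric $X$ and $Y$, Duhamel's formula and the Schatten–Hölder inequality give
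$$\|d\varphi_X[Y]\|_F\le C\|Y\|_F,\qquad \|\varphi(X+Y)-\varphi(X)-d\varphi_X[Y]\|_F^2\le C\operatorname{tr}Y^4.\tag{9}$$

First consider the mean. The law of $W$ is invariant under conjugation by signed permutations, so $\mathbb E\varphi(W)$ is a multiple of $I$. By Duhamel's formula again, the third derivative of $m^{-1}\operatorname{tr}\varphi$ in any one entry is at most $C/m$. Each entry of $W$, and a Gaussian of the same variance, has third absolute moment at most $Cs/m$.

Replacing the entries by Gaussians one at a time therefore changes $m^{-1}\mathbb E\operatorname{tr}\varphi(W)$ by at most $Cs$. The expected spectral distribution of the Gaussian matrix is within $Cm^{-1/4}$ of $\mathrm{sc}$ in Kolmogorov distance [21]. Consequently,
$$\Big\|\mathbb E\varphi(W)-\Big(\int\varphi\,d\mathrm{sc}\Big)I\Big\|_F^2\le C\sqrt m.\tag{10}$$

Next consider the fluctuation. Let $\mathbb E_b$ denote conditional expectation given $W^{(1)},\dots,W^{(b)}$, with no conditioning on the transcript. Expand $\varphi(W)$ to first order about $W-W^{(b)}$, and call the remainder $\Theta_b$. Put $\mathcal L_b=\mathbb E_{b-1}\,d\varphi_{W-W^{(b)}}$. Since $W^{(b)}$ is centered and independent of $W-W^{(b)}$,
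$$\varphi(W)-\mathbb E\varphi(W)=\sum_b\mathcal L_b[W^{(b)}]+\sum_b(\mathbb E_b-\mathbb E_{b-1})\Theta_b .$$
The terms of the last sum are orthogonal. By (9), the expected squared Frobenius norm of that sum is at most
$$C\sum_b\mathbb E\operatorname{tr}(W^{(b)})^4\le Cm(N^{-1}+s^2).\tag{11}$$

Apply Lemma 1 to all the underlying variables, ordered by increasing $b$. This gives $W^{(b)}=Z^{(b)}+R^{(b)}$. Define $Z=\sum_b\mathcal L_b[Z^{(b)}]$.

For fixed $\Gamma$, we have $\langle Z,\Gamma\rangle=\sum_e\gamma_eZ_e$, where the coefficients in batch $b$ depend only on earlier batches. By (9), their squares sum to at most $C\|\Gamma\|_F^2$ within each batch. Martingale orthogonality gives
$$\mathbb E[\langle Z,\Gamma\rangle^2\mid\mathcal G]\le CNL_0qs^2\|\Gamma\|_F^2=\frac{CL_0}m\|\Gamma\|_F^2 .$$
Finally, Lemma 1 and (5) give
$$\mathbb E\Big\|\sum_b\mathcal L_b[R^{(b)}]\Big\|_F^2\le CN\big(m(2\delta+L_0q)+s^2H\big)\le Cm(e^\epsilon+K)\sqrt\nu .$$
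Together with (10) and (11), this bounds the remainder in (6). ∎

*Step 3: An alternating expansion.* Write $z=2\sqrt2\cosh\vartheta$, so that $2/\sqrt\kappa\le\vartheta\le3/\sqrt\kappa$. Put
$$g=e^{-\vartheta}/\sqrt2,\qquad \omega=g+1/g,\qquad \rho^2=\frac{g^2}{1-g^2}=\frac1{2e^{2\vartheta}-1}.$$
Then $z=\omega+g$, $2.12<\omega<2.5$, and
$$e^{-6/\sqrt\kappa}\le\rho\le e^{-2/\sqrt\kappa}.\tag{12}$$

Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-2.05,2.05]$ and vanishes outside $[-2.1,2.1]$. Define
$$h(\xi)=\frac{\chi(\xi)}{\omega-\xi},\qquad \psi(\xi)=(\xi-g)h(\xi).$$
The Stieltjes transform of the semicircle law and its derivative give $\int h\,d\mathrm{sc}=g$ and $\int h^2d\mathrm{sc}=g^2/(1-g^2)$. Since $\psi=h/g-1$ on $[-2,2]$,
$$\int\psi\,d\mathrm{sc}=0,\qquad\int\psi^2\,d\mathrm{sc}=\rho^2 .$$

Set $U_t=\psi(W_{j(t)})$ and $u_0=h(W_1)v/50$. Since $|h|\le50$, we have $\|u_0\|\le1$ and $\mathbb Eu_0u_0^\top\preceq I/m$. On $\mathcal E$ we also have $\|u_0\|\ge1/250$. By Lemma 3, both $U_t$ and $U_t^2-\rho^2I$ are hidden. Lemma 2 therefore supplies $u_1,\dots,u_K$ with negligible $\Delta$.

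By part d), $\|U_tu_{t-1}\|^2-\rho^2\|u_{t-1}\|^2$ has $L^2$ norm at most $\Delta$. The distance of $U_tu_{t-1}$ from the unit ball is at most the absolute value of this difference. Using a), we obtain
$$\|u_t-U_tu_{t-1}\|_{L^2}\le2\Delta,\qquad \mathbb E\|u_t\|^2\approx\rho^{2t}\,\mathbb E\|u_0\|^2,\tag{13}$$
where the second relation follows by iteration. In particular, $\|u_K\|_{L^2}\approx0$ by (12).

On $\mathcal E$, define $x=Q^{-1}v/50$, which is a fixed multiple of $x^*$. Define also
$$\Psi_t=I+Q^{-1}(W_{j(t+1)}-gI)=Q^{-1}(\omega I-W_{j(t)}).$$
The two expressions agree because $z=\omega+g$. They imply
$$\|\Psi_t\|\le\kappa,\qquad x=\Psi_0u_0,\qquad \Psi_{t-1}=I+\Psi_tU_t.$$
Telescoping yields
$$x=\sum_{t=0}^{K-1}u_t+\Psi_Ku_K+\sum_{t=1}^K\Psi_t(U_tu_{t-1}-u_t).$$
Each approximation error is multiplied by a single $\Psi_t$, so the errors do not grow exponentially with $K$. By (13),
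$$\Big\|1_{\mathcal E}\Big(x-\sum_{t<K}u_t\Big)\Big\|_{L^2}\approx0.\tag{14}$$

*Step 4: The solver misses the tail of the expansion.* Consider a solver with error $\alpha$. Let $\hat x$ be the output of terminal $j(k+1)$, rescaled in the same way as $x$ and projected onto the ball of radius $\kappa$. On $\mathcal E$, this projection does not increase the error.

We claim that $\|\langle\hat x,u_t\rangle\|_{L^2}\approx0$ for all $t\ge k$. If $t-k$ is even, this is Lemma 2 b). If $t-k$ is odd, (13) allows us to replace the inner product by $\langle U_t\hat x,u_{t-1}\rangle$. Part b) applies to this as well, since $U_t\hat x$ is determined by $(\tau_{t-1},Y_{j(t)})$.

Put $y=\sum_{t=k}^{K-1}u_t$ and $V=\mathbb E\|u_0\|^2/(1-\rho^2)\ge c$. Lemma 2 c), (13), (14) and the claim give
$$\mathbb E[1_{\mathcal E}\|x\|^2]\approx V,\qquad \mathbb E\|y\|^2\approx\rho^{2k}V,\qquad \mathbb E[1_{\mathcal E}\langle x-\hat x,y\rangle]\approx\rho^{2k}V .$$
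The accuracy guarantee gives $\mathbb E[1_{\mathcal E}\|x-\hat x\|^2]\le\alpha^2\,\mathbb E[1_{\mathcal E}\|x\|^2]$. By the Cauchy–Schwarz inequality, for some negligible $\iota>0$,
$$\rho^{2k}-\iota\le\alpha\sqrt{(1+\iota)(\rho^{2k}+\iota)}.$$
Hence $\alpha\ge\rho^k-3\sqrt\iota$, and (12) proves (2).

Under (3) with $C'$ large enough, the subtracted term in (2) is at most $\alpha/4$. Thus $k\ge(\sqrt\kappa/6)\log(4/(5\alpha))$, which proves the round bound. ∎

### C. Proof of Theorem 2

In this subsection, $C$ may depend on $k$ and $\kappa$.

*i).* We begin with the classical extremal problem for Krylov methods [7]. Let $1=\xi_0<\dots<\xi_k=\kappa$ be the points at which $\mathcal C_k((\kappa+1-2\xi)/(\kappa-1))$ equals $\pm1$. Let $l_i$ be their Lagrange polynomials. Since $l_i(0)$ has sign $(-1)^i$, interpolation gives $\sum_i|l_i(0)|=1/\alpha_k$.

Set $\pi_i=\alpha_k|l_i(0)|$. Every polynomial $P$ of degree at most $k$ with $P(0)=1$ then satisfies
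$$\alpha_k\le\sum_i\pi_i|P(\xi_i)|\le\Big(\sum_i\pi_iP(\xi_i)^2\Big)^{1/2}.\tag{15}$$
Let $\Xi=\operatorname{diag}(\xi_i)$ and $\zeta=(\sqrt{\pi_i})_i$. Orthonormalize $\Xi\zeta,\dots,\Xi^{k+1}\zeta$ to obtain a basis $e_0,\dots,e_k$. In this basis, $\Xi$ becomes a tridiagonal matrix $J$, and $\zeta$ becomes a unit vector $\gamma$ with $J\gamma=\beta e_0$ for some $\beta\in[1,\kappa]$. The number $|\gamma_k|$ is the distance from $\zeta$ to $\operatorname{span}(\Xi\zeta,\dots,\Xi^k\zeta)$. By (15), $|\gamma_k|\ge\alpha_k$.

Fix a large integer $\Lambda$. Split the coordinates into blocks of sizes $m_t=\Lambda^tm_0$ for $0\le t\le k$, with $m_0$ as large as possible. On any remaining coordinates, give terminal 1 the identity Hessian and no linear term.

Let $G_1,\dots,G_k$ be independent, with $G_t$ of size $m_t\times m_{t-1}$ and entries as in Lemma 1 with $q=1/(m_ts^2)\to0$. Put
$$U_t=G_t/(1+2\Lambda^{-1/2}).$$
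By (8), all the $U_t$ are contractions with probability tending to one.

For a symmetric tridiagonal matrix $M$, let $M[U]$ be the symmetric block matrix with diagonal blocks $M_{tt}I$ and subdiagonal blocks $M_{t,t-1}U_t$. If $M\succeq0$, Cholesky factorization writes $M$ as a sum of positive semidefinite pieces supported on the pairs $\{t-1,t\}$. When the $U_t$ are contractions, each piece lifts to a positive semidefinite block matrix. Applying this to $J-I$ and $\kappa I-J$ gives $I\preceq J[U]\preceq\kappa I$.

Take $A=J[U]$, and assign the piece on $\{t-1,t\}$ to terminal $j(t)$, following the alternating split in [5]. Let $u_0$ be uniform on $\{\pm m_0^{-1/2}\}^{m_0}$, and set $B_1=-\sqrt m\,(u_0,0,\dots,0)$ and $B_2=0$. Hoeffding's inequality bounds $\|x^*\|_\infty$ as before. The instance therefore lies in $\mathcal P_+$ with probability tending to one.

Put $v_0=u_0$ and $v_t=U_tv_{t-1}$. For a fixed vector $v$ of norm at most one, $\|G_tv\|^2$ has mean $\|v\|^2$ and variance at most $3/m_t+s^2$. Hence, with probability tending to one,
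$$1-C\Lambda^{-1/2}\le\|v_t\|\le1\quad\text{for all }t .$$

Let $x=\beta x^*/\sqrt m$ and $x^\circ=(\gamma_tv_t)_t$. Block $k$ of $A(x^\circ-x)$ is zero, and block $t<k$ equals
$$J_{t,t+1}\gamma_{t+1}(U_{t+1}^\top U_{t+1}-I)v_t .$$
Every contraction satisfies $\|(I-U^\top U)v\|^2\le\|v\|^2-\|Uv\|^2$. It follows that $\|x-x^\circ\|\le C\Lambda^{-1/4}$ with probability tending to one.

Since $|J_{t,t-1}|s\le\mu$, Lemma 1 with $K=k$ shows that each $U_t$ is $(L,r)$-hidden, with $L$ bounded as $m\to\infty$ and $r\to0$. We may also take $L\ge m/m_0$. Apply Lemma 2. Part a) and the contraction property give $u_k-v_k\to0$ in probability.

Let $\hat x$ be the rescaled output of terminal $j(k+1)$, and let $y$ be a unit vector parallel to its block $k$. Part b) gives $\langle y,v_k\rangle\to0$ in probability. Thus, with probability tending to one,
$$\|\hat x-x\|\ge|\gamma_k|-C\Lambda^{-1/4},\qquad\|x\|\le1+C\Lambda^{-1/4}.$$
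These estimates are uniform over solvers. Letting $m\to\infty$ and then $\Lambda\to\infty$ proves i).

*ii).* We use Chebyshev iteration and permanently discard coordinates that become large. Let $\lambda_0,\dots,\lambda_{k-1}\in[1,\kappa]$ be the roots of the shifted Chebyshev polynomial above. Put $b_t=\Lambda^t\log m$, where now $\Lambda\to\infty$ slowly enough that $\mu b_k\to0$.

Start with $x_0=0$ and $S_0=\emptyset$. At step $t$, the agents flood their gradients at $x_t$, with independent $\mathrm{Lap}(2k\mu b_k/\epsilon)$ noise in each entry. Writing $\eta_t$ for the total noise, they compute
$$\tilde x_{t+1}=x_t-\frac{Ax_t+B+\eta_t}{\lambda_t},\qquad S_{t+1}=S_t\cup\{i:|(\tilde x_{t+1})_i|>b_{t+1}\}.$$
They obtain $x_{t+1}$ from $\tilde x_{t+1}$ by setting the coordinates in $S_{t+1}$ to zero.

Each release has $\ell_1$-sensitivity at most $2\mu b_k$. The Laplace mechanism and adaptive composition therefore give $(\epsilon,0)$-privacy. The solver uses $kD\le T$ rounds.

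Put $\Theta=\sqrt m+\sum_t\|\eta_t\|$. All iterates have norm at most $C\Theta$, so $|S_k\setminus S_t|\le C\Theta^2/b_{t+1}^2$. Let $P$ project onto the coordinates outside $S_k$. Since $x_t$ vanishes on $S_t$, $\|x_t\|_\infty\le b_t$ and $\|x^*\|_\infty\le b_0$, we have
$$\|(I-P)(x_t-x^*)\|\le C\Theta/\Lambda .$$
Consequently,
$$P(x_{t+1}-x^*)=(I-PAP/\lambda_t)\,P(x_t-x^*)+r_t,\qquad\|r_t\|\le C\Theta/\Lambda+\|\eta_t\| .$$
On the range of $P$, the matrix $PAP$ has spectrum in $[1,\kappa]$. The product of the $k$ iteration matrices therefore has norm at most $\alpha_k$ on that range. Since $\|\eta_t\|_{L^2}=o(\sqrt m)$,
$$\|x_k-x^*\|_{L^2}\le\alpha_k\|x^*\|+o(\sqrt m)$$
uniformly on $\mathcal P$. As $\|x^*\|\ge\sqrt m/\kappa$, this and i) prove ii). ∎

### D. Proof of Theorem 3

*i) and ii).* Algorithm 1 post-processes a Laplace mechanism. In Algorithm 2, each $y_t$ lies in the box, so each gradient has $\ell_1$-sensitivity at most $2\mu\log m$. Privacy follows by adaptive composition. The round counts are immediate.

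*iii).* For Algorithm 1, put $\Omega=\hat A-A$. Since $A\succeq I$, we have $\|\tilde A-\hat A\|\le\|\Omega\|$. Hence
$$\|\hat x_i-x^*\|=\big\|\tilde A^{-1}\big(\hat B-B+(\tilde A-A)x^*\big)\big\|\le\|\hat B-B\|+2\|\Omega\|\|x^*\| .$$
For a matrix with independent centered entries, Latała's inequality [22] states that
$$\mathbb E\|X\|\le C\Big(\varsigma_{\rm row}+\varsigma_{\rm col}+\Big(\sum_{p,q}\mathbb EX_{pq}^4\Big)^{1/4}\Big).$$
Applying it to the two triangular parts of $\Omega$ gives $\mathbb E\|\Omega\|\le C\sqrt{nm}\,\mu/\epsilon$. The Poincaré inequality for product Laplace measures gives $\operatorname{Var}\|\Omega\|\le Cn\mu^2/\epsilon^2$. The claim follows from $\|\hat B-B\|_{L^2}=\sqrt{2nm}\,\mu/\epsilon$ and $\|x^*\|\ge\sqrt m/\kappa$.

For Algorithm 2, write $g_t=\nabla f(y_t)+\eta_t$. The point $z_{t+1}$ minimizes over the box the $(1+w_{t+1})$-strongly convex function
$$\phi(z)=\tfrac{1+w_t}2\|z-z_t\|^2+a_t\big(f(y_t)+\langle g_t,z-y_t\rangle+\tfrac12\|z-y_t\|^2\big).$$
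Comparing with $x^*$ and using the strong convexity of $f$ gives
$$\phi(z_{t+1})+\tfrac{1+w_{t+1}}2\|z_{t+1}-x^*\|^2\le\tfrac{1+w_t}2\|z_t-x^*\|^2+a_tf(x^*)+a_t\langle\eta_t,x^*-y_t\rangle .$$
Since $x_{t+1}-y_t=a_t(z_{t+1}-z_t)/w_{t+1}$, convexity, $\kappa$-smoothness and the equation for $a_t$ give
$$w_tf(x_t)+\phi(z_{t+1})\ge w_{t+1}f(x_{t+1})+a_t\langle\eta_t,z_{t+1}-y_t\rangle .$$

Define $V_t=w_t(f(x_t)-f(x^*))+\frac{1+w_t}2\|z_t-x^*\|^2$. The two inequalities imply $V_{t+1}\le V_t+a_t\|\eta_t\|\|z_{t+1}-x^*\|$, and hence
$$\sqrt{V_{t+1}}\le\sqrt{V_t}+\frac{\sqrt2\,a_t\|\eta_t\|}{\sqrt{1+w_{t+1}}}.$$
Using $\sum_{t<\ell}a_t/\sqrt{1+w_{t+1}}\le2\sqrt{1+w_\ell}$, we obtain
$$\|z_\ell-x^*\|_{L^2}\le\frac{\|x^*\|}{\sqrt{1+w_\ell}}+4\sigma\sqrt{2nm}.$$
The equation for $a_t$ gives $w_t\ge t^2/(4\kappa)$ and $w_{t+1}\ge(1+\kappa^{-1/2})w_t$. Thus $w_\ell\ge4/\alpha^2$, and the first term is at most $\alpha\|x^*\|/2$. By (4), so is the second. ∎
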